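\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newcommand{\bb}{{\bm b}}
\newcommand{\ee}{{\bm e}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\Bel}{\mathcal{B}}
\newcommand{\Pure}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{prop}{\bf Proposition}

\begin{document}
\title{A Short Proof of Strong Duality for Constrained Average-Reward Intermittently Observable MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the state of a finite Markov decision process (MDP) is revealed only at random times, average-reward control under a budget leads to an infinite-dimensional linear program (LP). Avrachenkov, Dhiman and Kavitha showed that, for recurrent models, this LP has no duality gap and a stationary policy is optimal. Their proof rests on the duality theory of countable constrained MDPs. We give a direct proof. One separation of convex sets produces an optimal primal solution and closes the gap, and this step needs no recurrence. We then show that the dual optimum is attained without a budget, and under every budget above the least feasible one. At the least feasible budget we give an exact criterion for attainment, and a two-state example in which it fails.
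\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) model sequential decisions made with knowledge of the current state \cite{puterman}. If that knowledge is incomplete, the controller works with a belief, that is, a conditional law of the state \cite{krishnamurthy}. A simple instance arises when a sensor reports over a channel that erases packets. Chen and Liew \cite{chen} studied this model, the intermittently observable MDP (IOMDP), with discounted rewards. Its belief space is countable, but usually infinite.

Linear programming (LP) is the usual tool for MDPs with constraints \cite{altman}. Over an infinite state space, however, an LP and its dual may have different values. Avrachenkov, Dhiman and Kavitha \cite{adk} ruled this out for recurrent average-reward IOMDPs. They verify that the belief MDP is contracting, deduce tightness and uniform integrability of occupation measures, and obtain a uniform Lyapunov function. The duality itself is then quoted from \cite[Theorems 12.4 and 12.9]{altman}.

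Other duality theorems for average-cost MDPs appear in \cite{yamada,lasserre,hll,hyu}. The approach of \cite{hll,hyu} first establishes the existence of an optimal stationary pair and then applies the theory of infinite LPs. It assumes strictly unbounded costs, whereas ours are bounded. For finite, fully observed, weakly communicating models, Yu, Baek and Lee \cite{ybl} recently proved that feasibility suffices for a zero gap and an optimal multiplier.

In this paper we prove the theorems of \cite{adk} without using any result on MDPs. The idea is to start from the dual. A separating hyperplane gives a linear functional that satisfies the primal constraints and achieves the dual value. Because observations arrive at a positive rate, this functional is a probability vector. Existence of a primal optimum and absence of a gap thus come from the same step. We need no optimality equation, discounted approximation, minimax theorem or limit of occupation measures. The outside tools are the separation theorem, the ergodic theorem for Markov chains and optional stopping.

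One point in the statement needs care. Theorem~3 of \cite{adk} calls the constrained dual \emph{solvable}, and its proof concludes that the dual is feasible and has no gap. We prove that conclusion for every budget. If solvable means that the supremum is attained, the assertion is false at the least feasible budget in some models (Section~\ref{sec:example}). We prove attainment in exactly the cases in which it holds.

The ingredients have precedents. Separating in a space of bounded functions and then excluding a purely finitely additive part is familiar from mathematical economics \cite{bewley}. For uncontrolled chains, Zhdanok \cite{zhdanok} relates Doeblin's condition to countable additivity of all invariant finitely additive measures. Bounding relative values by hitting times is classical \cite{ross}, and clipping of value functions is used, for instance, in \cite{ybl}. Our contribution is the short argument obtained by combining these ideas, and the analysis of attainment.

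\section{Constrained Finite MDP Model}

We follow the notation of \cite{adk}. In state $s\in\s$, action $a\in\A$ earns $r(s,a)$, costs $c(s,a)$, and leads to $s'$ with probability $P_a(s,s')$. The long-run average cost may not exceed a budget $B\in\mathbb{R}$. There are two assumptions.

\medskip
\noindent\textbf{A.1} \textit{Both $\s$ and $\A$ are finite.}

\medskip
\noindent\textbf{A.2} \textit{The MDP is recurrent: for each map $\sigma:\s\to\A$, the matrix $[P_{\sigma(i)}(i,j)]_{i,j}$ is irreducible.}

\medskip
\noindent Periodic chains are allowed.

\section{IOMDP Model}

At each time, independently of everything else, the state is revealed with probability $\rho\in(0,1]$. Otherwise the controller learns nothing.

\subsection{Belief MDP}

Let $\Pure=\{\ee_i:i\in\s\}$ be the set of point masses on $\s$. Define increasing finite sets by $\Bel_0=\Pure$ and
\[
\Bel_{n+1}=\Pure\cup\{P_a^\top\bb:\bb\in\Bel_n,\ a\in\A\}.
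\]
The belief space is $\Bel=\bigcup_n\Bel_n$. Its transition kernel $Q(\bb'|\bb,a)$ acts on functions $\phi:\Bel\to\mathbb{R}$ by
\[
Q\phi(\bb,a)=(1-\rho)\phi(P_a^\top\bb)+\rho\sum_{i\in\s}[P_a^\top\bb]_i\,\phi(\ee_i).
\]
We regard functions on $\Bel$ also as functions on $\Bel\times\A$, and write $\|\cdot\|$ for the supremum norm. Let $w_n$ be the indicator of $\Bel\setminus\Bel_n$. An observation leads into $\Pure$, and one step from $\Bel_n$ stays within $\Bel_{n+1}$. Hence
\begin{equation}\label{eq:reset}
Q(\Pure|\bb,a)\ge\rho,\qquad Qw_{n+1}\le(1-\rho)w_n .
\end{equation}

The reward $R(\bb,a)=\sum_s\bb(s)r(s,a)$ and the cost $C(\bb,a)=\sum_s\bb(s)c(s,a)$ are bounded. Given a policy and an initial distribution on $\Bel$, put
\[
J(f)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[f(\bb_t,a_t)].
\]
The problem is to maximize $J(R)$ subject to $J(C)\le B$. Policies may depend on the observed history. A stationary Markov randomized (SMR) policy chooses $a$ at $\bb$ with a fixed probability $\pi(a|\bb)$. For $\ee\in\Pure$, let $\tau_{\ee}=\inf\{t\ge1:\bb_t=\ee\}$.

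\begin{thm}\label{thm:unichain}\textbf{[Unichain]}
Under A.1--2, the following hold for each SMR policy $\pi$.
\begin{enumerate}
\item[(i)] There is $H<\infty$ with $\E_{\bb}[\tau_{\ee}]\le H$ for all $\bb\in\Bel$ and $\ee\in\Pure$.
\item[(ii)] The belief chain has one recurrent class, which is positive recurrent and contains $\Pure$, and one invariant distribution $\nu_\pi$. For every bounded $f$ and every initial distribution, $J(f)$ is a limit and equals $\sum_{\bb,a}\nu_\pi(\bb)\pi(a|\bb)f(\bb,a)$.
\end{enumerate}
\end{thm}
The short proof is given in the Appendix.

Theorem~1 of \cite{adk} also records a contraction and a Lyapunov inequality. We do not use them, but both follow from \eqref{eq:reset}. The weight $\mu\equiv1$ gives $Q(w_0\mu)\le(1-\rho)\mu$, and the weight $\mu=1+w_0$ gives $Q\mu\le\mu-\rho$ outside $\Pure$.

\section{Strong Duality}

Write $\ip{x}{f}=\sum_{\bb,a}x(\bb,a)f(\bb,a)$. Let $X$ be the set of probability vectors $x$ on $\Bel\times\A$ such that
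\begin{equation}\label{eq:balance}
\sum_a x(\bb',a)=\sum_{\bb,a}Q(\bb'|\bb,a)x(\bb,a),\quad \bb'\in\Bel .
\end{equation}
Equivalently, $\ip{x}{Q\phi-\phi}=0$ for every bounded $\phi$. Under A.1--2, $X$ is nonempty, since it contains $\nu_\pi(\bb)\pi(a|\bb)$.

\subsection{Unconstrained IOMDPs}

Without a budget, the primal LP is $\inf_{x\in X}\ip{x}{-R}$. Its dual is
\begin{equation}\label{eq:dual0}
\sup\{\psi:\ \phi+\psi\le-R+Q\phi\},
\end{equation}
over $\psi\in\mathbb{R}$ and bounded $\phi:\Bel\to\mathbb{R}$.\footnote{In \cite{adk}, $\phi$ lies in a weighted space $F^\mu$, and the weights used there take the values $1$ and $2$. This is the space of bounded functions. The displayed definition of $F^\mu$ has no absolute value, but Lemma~\ref{lem:clip} shows that admitting all $\phi$ bounded above changes neither value nor attainment. We have restored the factor $\phi(\bb')$ missing from the sums in the displayed duals of \cite{adk}.}

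\begin{thm}\label{thm:uncons}\textbf{[Strong duality]}
Under A.1--2:
\begin{enumerate}
\item[(i)] Some SMR policy maximizes $J(R)$ for every initial distribution.
\item[(ii)] The primal LP and its dual \eqref{eq:dual0} attain their optima, and the two values agree.
\end{enumerate}
\end{thm}
\textbf{Proof:} Apply Theorem~\ref{thm:cons} below with $c\equiv0$ and $B=1$. The budget is then slack for all $x\in X$. The multiplier $\lambda$ enters only through the objective $\psi-\lambda$, so it is zero at an optimum. \eop

\subsection{Constrained IOMDPs}

With a budget, the primal LP is
\begin{equation}\label{eq:primal}
v(B)=\inf\{\ip{x}{-R}:\ x\in X,\ \ip{x}{C}\le B\},
\end{equation}
where $\inf\emptyset=+\infty$. Its dual is
\begin{equation}\label{eq:dual}
d(B)=\sup\{\psi-\lambda B:\ \phi+\psi\le-R+\lambda C+Q\phi\},
\end{equation}
over $\psi\in\mathbb{R}$, $\lambda\ge0$ and bounded $\phi$. Let $B_{\min}=\inf_{x\in X}\ip{x}{C}$.

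\begin{thm}\label{thm:cons}\textbf{[Strong duality with a budget]}
Under A.1--2, the following hold for every $B$.
\begin{enumerate}
\item[(i)] If some policy satisfies $J(C)\le B$, then one SMR policy is optimal among all such policies, for every initial distribution. Its reward is $-v(B)$.
\item[(ii)] The dual \eqref{eq:dual} is feasible and $d(B)=v(B)$. If the primal \eqref{eq:primal} is feasible, its infimum is attained.
\item[(iii)] If $B>B_{\min}$, the supremum in \eqref{eq:dual} is attained.
\end{enumerate}
\end{thm}

We begin with (ii), which does not need A.2. We use the separation theorem in this form \cite[Theorem 3.4(a)]{rudin}: if $U,V$ are disjoint nonempty convex sets in a real normed space and $U$ is open, then there are a continuous linear functional $L$ and a number $\gamma$ with $L(g)\le\gamma<L(f)$ for all $g\in V$ and $f\in U$.

\medskip
\noindent\textbf{Proof of (ii):} The triple $(\psi,\phi,\lambda)=(-\|R\|,0,0)$ is dual feasible. Summing the constraint of \eqref{eq:dual} against any $x\in X$ gives
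\begin{equation}\label{eq:weak}
\psi-\lambda B\le\ip{x}{-R}-\lambda\big(B-\ip{x}{C}\big).
\end{equation}
Thus $d:=d(B)\le v(B)$. If $d=+\infty$, we are done. Otherwise it suffices to find a primal feasible $x$ with $\ip{x}{-R}\le d$.

\textit{Separation:} In the space of bounded functions on $\Bel\times\A$, consider the convex sets
\begin{align*}
U&=\{f:\inf f>0\},\\
N&=\{Q\phi-\phi+\lambda(C-B):\ \phi\text{ bounded},\ \lambda\ge0\}.
\end{align*}
The set $U$ is open and $N$ is a cone. Moreover, $U$ does not meet $V=-R-d+N$. Indeed, if an element of $V$ were at least $\varepsilon>0$ everywhere, its $\phi$ and $\lambda$, with $\psi=d+\varepsilon+\lambda B$, would be dual feasible with value $d+\varepsilon$.

Let $L$ and $\gamma$ separate $U$ from $V$. For bounded $f\ge0$, $t\ge0$ and $\varepsilon>0$ we have $\gamma<L(tf+\varepsilon)$. Taking $t=0$ and $\varepsilon\to0$ gives $\gamma\le0$, and taking $t\to\infty$ gives $L(f)\ge0$. So $L$ is positive and nonzero, and we may scale it to have $L(1)=1$. Now $L\le0$ on $-R-d+N$. As $N$ is a cone, $L(-R)\le d$ and $L\le0$ on $N$. Choosing $(\pm\phi,0)$ and $(0,1)$ for $(\phi,\lambda)$, we obtain
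\begin{equation}\label{eq:L}
L(Q\phi)=L(\phi),\quad L(C)\le B,\quad L(-R)\le d .
\end{equation}

\textit{The functional is a probability vector:} By \eqref{eq:L} and \eqref{eq:reset},
\[
L(w_{n+1})=L(Qw_{n+1})\le(1-\rho)L(w_n),
\]
so $L(w_n)\to0$. Let $x(\bb,a)\ge0$ be the value of $L$ on the indicator of $(\bb,a)$. Since $\Bel_n\times\A$ is finite, every bounded $f$ satisfies
\[
\Big|L(f)-\!\!\sum_{\bb\in\Bel_n,\,a}\!\!x(\bb,a)f(\bb,a)\Big|=|L(fw_n)|\le\|f\|L(w_n).
\]
Letting $n\to\infty$ shows that $x$ has total mass one and $L(f)=\ip{x}{f}$. Then \eqref{eq:L} says that $x$ is primal feasible and $\ip{x}{-R}\le d$. \eop

\noindent\textbf{Proof of (i):} Consider any policy and initial distribution with $J(C)\le B$, and any dual feasible triple. Evaluate the constraint of \eqref{eq:dual} at $(\bb_t,a_t)$, take expectations and average over $t<T$. Since $\E[Q\phi(\bb_t,a_t)]=\E[\phi(\bb_{t+1})]$, the terms in $\phi$ telescope and contribute at most $2\|\phi\|/T$. Hence $J(R)\le-\psi+\lambda B$. By (ii), $J(R)\le-v(B)$. In particular $v(B)<\infty$, and \eqref{eq:primal} has a minimizer $x$.

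Write $x(\bb,a)=\nu(\bb)\pi(a|\bb)$, with $\nu(\bb)=\sum_ax(\bb,a)$ and with $\pi(\cdot|\bb)$ arbitrary where $\nu(\bb)=0$. By \eqref{eq:balance}, $\nu$ is invariant under $\pi$, so $\nu=\nu_\pi$. By Theorem~\ref{thm:unichain}, from every initial distribution $\pi$ has $J(C)=\ip{x}{C}\le B$ and $J(R)=\ip{x}{R}=-v(B)$. \eop

This completes the existence of an optimal policy and the absence of a gap. For attainment in the dual, we show that $\phi$ can be confined to a fixed interval. Fix any SMR policy, and let $H$ be its constant from Theorem~\ref{thm:unichain}.

\begin{lem}\label{lem:clip}
Let $k:\Bel\times\A\to[-K,K]$ and $M=K(H+1/\rho)$. If $\phi-Q\phi\le k$ has a real-valued solution that is bounded above, then it has a solution with values in $[-M,0]$.
\end{lem}
\textbf{Proof:} Subtract a constant so that $\sup\phi=0$. Under the fixed policy started at $\bb$, each $\bb_t$ takes finitely many values and $\phi(\bb_t)+Kt$ is a submartingale. For $\ee\in\Pure$, stopping at $\min(\tau_{\ee},n)$ and using $\phi\le0$ gives
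\[
\phi(\bb)\le\phi(\ee)\Pr\nolimits_{\bb}(\tau_{\ee}\le n)+KH .
\]
Let $n\to\infty$ and take the supremum over $\bb$. This yields $\phi\ge-KH$ on $\Pure$.

Put $\tilde\phi=\max(\phi,-M)$. Where $\phi(\bb)\ge-M$, we have $\tilde\phi-Q\tilde\phi\le\phi-Q\phi\le k$. At any other belief, $\tilde\phi(\bb)=-M$. The function $\tilde\phi+M$ is nonnegative, and is at least $K/\rho$ on $\Pure$. So \eqref{eq:reset} gives $Q\tilde\phi+M\ge K$, and $\tilde\phi-Q\tilde\phi\le-K\le k$ there as well. \eop

\noindent\textbf{Proof of (iii):} Choose $x\in X$ with $\ip{x}{C}<B$. Then $d(B)$ is finite, and \eqref{eq:weak} shows that $\lambda_n$ is bounded along any maximizing sequence $(\psi_n,\phi_n,\lambda_n)$. As $\psi_n-\lambda_nB$ converges, $\psi_n$ is bounded too. The functions $k_n=-R+\lambda_nC-\psi_n$ therefore have a common bound $K$. By Lemma~\ref{lem:clip}, we may take all $\phi_n$ with values in $[-M,0]$. Since $\Bel$ is countable, a subsequence of the triples converges coordinatewise. Each constraint in \eqref{eq:dual} involves finitely many coordinates, so the limit is feasible, and its value is $d(B)$. \eop

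For $B<B_{\min}$ both values are $+\infty$. The remaining case $B=B_{\min}$ is settled by the usual slope criterion of convex duality (cf.\ \cite{rockafellar}).

\begin{prop}\label{prop:edge}
Assume A.1--2 and $v(B)<\infty$. The supremum in \eqref{eq:dual} is attained if and only if, for some $\Lambda<\infty$,
\begin{equation}\label{eq:slope}
v(B)-v(B')\le\Lambda(B'-B)\quad\text{for all }B'>B .
\end{equation}
\end{prop}
\textbf{Proof:} The dual constraints do not involve the budget. An optimal triple therefore gives $v(B')\ge\psi-\lambda B'=v(B)-\lambda(B'-B)$, which is \eqref{eq:slope}.

Conversely, assume \eqref{eq:slope}. By (iii), there is an optimal triple $(\psi_n,\phi_n,\lambda_n)$ for the budget $B+1/n$. Then
\[
v(B)\ge\psi_n-\lambda_nB=v(B+\tfrac1n)+\tfrac{\lambda_n}{n}\ge v(B)+\tfrac{\lambda_n-\Lambda}{n}.
\]
So these triples form a maximizing sequence for $B$ with $\lambda_n\le\Lambda$. The proof of (iii), from its third sentence on, gives an optimal triple. \eop

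\section{Wireless Channel Example}\label{sec:example}

We show that \eqref{eq:slope} can fail. As in the application of \cite{adk}, an uncontrolled chain is observed over an erasure channel. Here the cost also depends on the state. Take $\s=\{1,2\}$, $\A=\{0,1\}$, $\rho=1/2$ and
\[
P_0=P_1=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix},
\]
with $r(s,a)=a$, $c(1,a)=1+a$ and $c(2,a)=1-a$. Assumptions A.1--2 hold.

Label a belief by $m=\bb(1)-\bb(2)$. Each erasure halves $m$, so the beliefs are $m=\pm2^{-\eta}$, where $\eta\ge0$ is the age of the last observation. We have $R(m,a)=a$ and $C(m,a)=1+am$. The belief chain does not depend on the actions, and its invariant distribution is $\nu(\pm2^{-\eta})=2^{-\eta-2}$. Thus $X$ consists of all ways of splitting $\nu$ between the two actions, and
\[
\ip{x}{C}=1+\sum_m m\,x(m,1)\ge1-\sum_{\eta\ge0}2^{-2\eta-2}=\tfrac23 .
\]
Equality holds only when action $1$ is used exactly at the beliefs $m<0$. Hence $B_{\min}=2/3$ and $v(2/3)=-1/2$.

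Now use action $1$ also at the single belief $m=2^{-\eta}$. The reward rises by $2^{-\eta-2}$ and the cost by $2^{-2\eta-2}$. The ratio $2^\eta$ is unbounded, so \eqref{eq:slope} fails at $B=2/3$. At this budget there is an optimal SMR policy and no duality gap, but the dual has no optimal solution. This contrasts with the fully observed finite case \cite{ybl}.

\section{Conclusion}

Strong duality for average-reward IOMDPs follows from one separation argument and the geometric bound \eqref{eq:reset}. Recurrence is needed only afterwards, to make the resulting policy optimal from every initial belief and to bound the dual variables. A finite dual optimum can fail to be attained only at the least feasible budget, where Proposition~\ref{prop:edge} decides the question.

\section{Future Work}

The proof of Theorem~\ref{thm:cons}(ii) already covers multichain models, an extension proposed in \cite{adk}. However, the LP \eqref{eq:primal} does not record the initial belief, on which the multichain control problem depends. It would be useful to have an equally short argument for an LP that does.

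\section{Appendix}

\noindent\textbf{Proof of Theorem~\ref{thm:unichain}:} \textit{Part (i):} Let $P_\pi(i,j)=\sum_a\pi(a|\ee_i)P_a(i,j)$. For each $i$, choose $\sigma(i)$ with $\pi(\sigma(i)|\ee_i)>0$. Then $P_\pi(i,j)>0$ whenever $P_{\sigma(i)}(i,j)>0$, so $P_\pi$ is irreducible by A.2. Let $p$ be its least positive entry.

The belief chain enters $\Pure$ in one step with probability at least $\rho$. It moves from $\ee_i$ to $\ee_j$ with probability at least $\rho P_\pi(i,j)$. Hence, from any belief, $\tau_{\ee}\le|\s|$ with probability at least $\delta=\rho(\rho p)^{|\s|-1}$. By the Markov property, $\Pr_{\bb}(\tau_{\ee}>n|\s|)\le(1-\delta)^n$, so $H=|\s|/\delta$ works.

\textit{Part (ii):} By (i), every $\ee\in\Pure$ is positive recurrent and is reached almost surely from every belief. So $\Pure$ lies in one closed class, and all beliefs outside this class are transient and have zero mass under any invariant distribution.

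An irreducible positive recurrent chain has a unique invariant distribution $\nu$, and from any start the time averages of a bounded function $g$ converge almost surely to $\sum\nu g$ \cite[Theorems 1.7.7 and 1.10.2]{norris}. Apply this to the class of $\ee$, from time $\tau_{\ee}$ on, with $g(\bb)=\sum_a\pi(a|\bb)f(\bb,a)$. Since $\E[f(\bb_t,a_t)]=\E[g(\bb_t)]$, bounded convergence gives the formula for $J(f)$. \eop

\end{document}
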